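# Deals under Arbitrary Correlation: Tight Bounds on the Value of Supply and Overbooking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preferred deals let advertisers accept or decline impressions at pre-negotiated prices, in return for a minimum purchase. We determine, up to an absolute constant, the revenue that such deals can guarantee under arbitrarily correlated valuations. In our model a page has $B$ slots of each of $m$ types, and valuations are XOS with nonzero coefficients in $[1,H]$. Each buyer receives at most one offer per page, which may depend on earlier answers. The seller may take $S\ge B$ bookings per type and cancel the excess for free. The worst-case ratio of the full surplus to the revenue is $\Theta(\Gamma)$, where $\Gamma\ge2$ is the least integer with $\sum_{j\le S}\binom{B\Gamma}{j}\ge\log_\Gamma H$. Our algorithm also yields a universally truthful $O(\log\log m)$-approximation for XOS combinatorial auctions with demand queries, improving the $O((\log\log m)^2)$ bound of Assadi, Kesselheim and Singla.

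## 1. INTRODUCTION

Publishers sell much of their best advertising space by contract. Under a *preferred deal*, an advertiser inspects impressions as they arrive, takes the ones he likes at a fixed price, and promises a minimum volume. What he declines passes to the next advertiser on a priority list.

Mirrokni and Nazerzadeh [17] asked whether these contracts are nearly optimal. They proved that a sequence of deals earns half of the full surplus when valuations are independent, and a third when valuations share an additive common component. Bid data need not follow either model. A valuable user may multiply all bids by the same unknown factor, and a buyer with high priority then takes impressions that are worth far more to someone behind him.

The answers of early buyers carry information about that factor. With one slot and binding sales, however, the first acceptance ends the process before the seller can use it. Two familiar features of advertising markets remove this obstacle: a page may have several similar slots, and a publisher may overbook.

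In this paper, we determine what these features are worth. Suppose that each type of slot has supply $B$ and may be booked $S\ge B$ times, with free cancellation. Each buyer gets at most one offer per page, and offers may depend on earlier answers. Valuations are XOS, a class that contains all monotone submodular functions, with nonzero coefficients in $[1,H]$. Their joint distribution is arbitrary. Define

$$\Gamma=\Gamma(H,B,S)=\min\Big\{g\in\mathbb Z,\ g\ge 2:\ \binom{Bg}{\le S}\ge \log_g H\Big\},\qquad \binom{N}{\le S}=\sum_{j=0}^{S}\binom Nj. \tag{1}$$

In Section 3, we give a distribution on which no such system of deals earns more than $4/\Gamma$ of the full surplus, even with a single type of slot. In Section 4, we present the Weighted Ladder algorithm, which always earns at least $1/(204\Gamma)$ of it. The distribution is needed only to set one markup and one minimum purchase per buyer.

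For a single slot, allowing one cancellation therefore reduces the gap from $\Theta(\log H/\log\log H)$ to its square root. Allowing $\log\log H$ cancellations reduces it to $\Theta(\log\log H)$. A constant gap is possible exactly when $B=\Omega(\log\log H)$, and then no cancellation is needed.

In Section 5, we apply the algorithm outside advertising. For combinatorial auctions with $m$ items and XOS bidders who answer value and demand queries, it gives a polynomial-time, universally truthful $O(\log\log m)$-approximation to welfare. This result needs no prior and no bound on the values. The best previous guarantee that we know of is $O((\log\log m)^2)$ [1].

### Related Work

Our results draw on three areas.

**Deals and correlation.** Deng, Lahaie and Mirrokni [8] extend preferred deals to convex constraints such as budgets. A sequence of deals is a threshold stopping rule, so its analysis is related to prophet inequalities. Immorlica, Singla and Waggoner [13] study these under linear correlations. Correa et al. [7] obtain a constant ratio for an additive common component in a given arrival order. They also show that a multiplicative component of unrestricted range rules out any ratio above $1/n$ for $n$ buyers. We bound the range of the values and place no restriction on the correlation.

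**Posted prices and cancellations.** The order $\log H/\log\log H$ appears in the lower bound of Babaioff et al. [3] for selling one item to buyers from an unknown distribution; see [4] for larger supply. Cancellation of advertising contracts is studied in [5, 6], where the seller sees the bids. Hoefer and Schewior [12] allow one threshold test per candidate followed by a free choice, for known i.i.d. values. In our model the seller sees only responses to prices, and the values may be adversarial.

**Truthful combinatorial auctions.** For XOS bidders with demand queries, the approximation ratio has fallen from $O(\log^2m)$ [10] through $O(\log m)$ [15], $O(\sqrt{\log m})$ [9] and $O((\log\log m)^3)$ [2] to $O((\log\log m)^2)$ [1]. We take our outline from [1, 2]: split the buyers into random groups, adjust each price according to sales, and honor a random part of the sales. Learning prices by overselling appears in [15]. Accounting for welfare as revenue plus utility is standard [10, 11].

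Our new ingredient is the price rule. Binary search, as used in [1], guarantees each item one useful round. With unlimited overbooking, our rule obtains the equivalent of a constant fraction of all rounds, and it also adapts to any limit on bookings. Its weights are in the tradition of searching with errors [14, 18] and weighted majority [16].

## 2. SETTING & PRELIMINARIES

A seller offers a stream of pages to $n$ risk-neutral buyers with quasi-linear utility. Each page has $B$ slots of each type $j\in[m]$. A buyer uses at most one slot of each type.

Buyer $i$ has value $v_i(A)$ for a set $A\subseteq[m]$ of types. We assume that $v_i$ is **XOS**, that is, a maximum of finitely many nonnegative additive functions. Unless stated otherwise, their coefficients lie in $\{0\}\cup[1,H]$ for a known $H\ge4$. For every set $O$, the additive function that attains $v_i(O)$ provides *supporting values* $q_{ij}$ with

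$$v_i(O)=\sum_{j\in O}q_{ij},\qquad v_i(A)\ge\sum_{j\in A}q_{ij}\quad\text{for all }A\subseteq O. \tag{2}$$

The profile $(v_1,\dots,v_n)$ is drawn independently for each page from an arbitrary joint distribution. Logarithms are base 2 unless indicated.

### 2.1 Waterfalls of Deals

A buyer who holds a preferred deal meets his minimum purchase with the impressions he values most [17]. He therefore acts as if he faced an *effective price*, which may be lower than the price he pays. We describe deals by their effective prices.

A **waterfall** approaches buyers one at a time, each at most once per page. It offers a set of types at effective prices $p_j\ge0$. The buyer *books* a subset $A$ that maximizes $v_i(A)-\sum_{j\in A}p_j$, breaking ties by a fixed rule. The next buyer and the next offer may depend on earlier answers and on random coins.

Each type may be booked at most $S$ times, where $B\le S\le\infty$. The seller *confirms* bookings that together use each type at most $B$ times, and cancels the others. Cancelled bookings involve no payment. For $m=B=S=1$, a deterministic waterfall is a sequence of preferred deals in the sense of [17].

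As in [17], minimum purchases must be met in expectation, and a buyer signs any contract with nonnegative expected utility. Revenue is then at most the welfare of the confirmed bookings.

This bound is attained whenever the decision to confirm a buyer's booking is made before he answers. Let $\mu_i$ be the expected number of slots delivered to buyer $i$, and let $U_i$ be his expected utility at the effective prices. Require him to buy $\mu_i$ slots per page on average. Charge for each slot its effective price plus the markup $\lambda_i=U_i/\mu_i$, with $\lambda_i=0$ if $\mu_i=0$.

His answer affects neither his offer nor its confirmation. Hence any strategy that meets the minimum gives him at most $U_i-\lambda_i\mu_i=0$, and responding to the effective prices gives exactly $0$. The seller thus collects the whole welfare with no entrance fee.

### 2.2 Benchmark

Let $\mathrm{OPT}$ be the maximum welfare of an allocation of one page. Our benchmark is the full surplus $\mathrm E[\mathrm{OPT}]$. The **gap** is the worst-case ratio of this benchmark to the revenue of the best waterfall, over all $m$, $n$ and distributions.

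Call deals *static* if every buyer's effective prices are fixed before anyone answers. We first observe that static deals remain far from the benchmark, however large the supply. This holds even if buyers share a priority level and ties are resolved by an arbitrary function of their accept/reject answers, a possibility raised in [17].

**Proposition 1 (Static Deals).** *For all $B$ and $S$, there is a distribution with $m=1$ on which static deals earn an $O(\log\log H/\log H)$ fraction of the benchmark.*

*Proof.* Take integers $g\ge2$ and $L\ge1$ with $g^L\le H$, and let $n=Bg$. Draw a scale $x\in\{0,\dots,L-1\}$ with probability proportional to $g^{-x}$. Independently, draw a uniformly random set $G$ of $B$ buyers. Buyers in $G$ have value $g^{x+1}$, and the others have value $g^x$. Then $\mathrm{OPT}=Bg^{x+1}$, so all scales contribute equally to the benchmark.

Fix the seller's coins. An offer is *informative at $x$* if its recipient would accept it with value $g^{x+1}$ and reject it with value $g^x$. Each offer is informative at no more than one scale. Suppose that at scale $x$ the seller never makes more than $d(x)$ informative offers.

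Given $x$, an informative offer reveals whether its recipient is in $G$, and other offers reveal nothing. List the recipients of informative offers in order, followed by the remaining winners. Pad the list to $\min\{n,d(x)+B\}$ distinct buyers. Each entry is determined by which earlier entries belong to $G$, so each belongs to $G$ with probability $B/n=1/g$.

The expected welfare at scale $x$ is therefore at most $Bg^x+g^{x+1}(d(x)+B)/g$. Averaging over scales gives

$$\frac{\mathrm E[\text{welfare}]}{\mathrm E[\mathrm{OPT}]}\le\frac2g+\frac{1}{BgL}\sum_{x}d(x). \tag{3}$$

Static deals have one possible offer per buyer, so we may take $\sum_xd(x)\le Bg$. Choose $L=g$, with $g$ the largest integer such that $g^g\le H$. The ratio is then at most $3/g$. $\square$

## 3. CHERRY-PICKING AND THE LIMITS OF ADAPTIVITY

In the example above, a low price lets an ordinary buyer take the slot, while a high price deters everyone. Only prices in one narrow range distinguish the buyers in $G$. An adaptive seller can search for that range, but every test uses up a buyer and every acceptance uses up a booking.

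With $N$ buyers and $S$ bookings, she can observe at most $\binom N{\le S}$ sequences of answers. If there are that many scales, her search usually fails. This is the source of formula (1).

**Theorem 1 (Lower Bound).** *For all $H\ge4$ and $1\le B\le S$, there is a distribution with $m=1$ and values in $[1,H]$ on which every waterfall has expected welfare, and hence revenue, at most $\frac4\Gamma\mathrm E[\mathrm{OPT}]$.*

The proof is in Appendix A. It allows the seller to choose which bookings to confirm after seeing all the answers.

## 4. THE WEIGHTED LADDER ALGORITHM

The algorithm is given in Figure 1. It runs $s$ phases of $r$ rounds each, and each phase offers one slot of every type. The parameters are

$$N=B\Gamma,\qquad s=\min\{S,N\},\qquad r=\lceil 50N/s\rceil,\qquad T=rs.$$

Prices come from the grid $P_\ell=\beta^\ell/2$ for $0\le\ell<K$, where $\beta=\lceil\sqrt\Gamma\,\rceil$ and $K=\lfloor\log_\beta H\rfloor+1$.

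Each type has a *ladder* that sets its price. The ladder keeps a weight for every level of the grid. During a phase it descends through the quantiles of these weights until the slot is booked.

---

**Figure 1: Weighted Ladder**

**A ladder** starts with weights $w_0=\dots=w_{K-1}=1$. In each phase:

1. It opens and fixes levels $\ell_1\ge\dots\ge\ell_r$, where $\ell_t$ is the largest $\ell$ with $\sum_{h\ge\ell}w_h\ge\frac tr\sum_hw_h$.
2. While open, it quotes $P_{\ell_t}$ in round $t$.
3. If it is still open at the end of round $t$, it halves $w_\ell$ for every $\ell\ge\ell_t$.
4. If it closes in round $t$, it divides $w_\ell$ by $r$ for every $\ell\le\ell_t$. It stays closed until the next phase.

**On each page:**

1. Start a new ladder for every type.
2. Independently for each buyer, leave him *idle* with probability $1/2$. Otherwise assign him to a uniformly random one of the $T$ rounds.
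3. Choose $B$ of the $s$ phases uniformly at random.
4. In each round, approach its buyers in index order. Offer each buyer the types whose ladders are open, at the quoted prices. Close the ladder of every type that he books.
5. Confirm the bookings of the chosen phases and cancel the rest.

---

Each type is booked at most $s\le S$ times and delivered at most $B$ times. If $S=B$, nothing is cancelled. Confirmation is decided in advance, so the contracts of Section 2.1 turn the welfare into revenue.

**Theorem 2.** *For every profile of XOS valuations with coefficients in $\{0\}\cup[1,H]$, Weighted Ladder has expected welfare at least $\mathrm{OPT}/(204\Gamma)$. Hence, for every joint distribution of such valuations, the associated deals earn at least $\mathrm E[\mathrm{OPT}]/(204\Gamma)$.*

We prove the theorem in Appendix B. To see the idea, suppose that the optimal allocation gives a slot to a buyer with supporting value $q$. Two events are useful. If the slot is booked at a price comparable to $q$ or higher, that price certifies welfare. If it stays open at a price below $q/2$, this buyer would have gained utility had he been assigned to the round.

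The seller does not know $q$, so the ladder tracks all levels at once. A level loses weight whenever a useful event occurs for it. Wherever the descent stops, the levels above have seen an open slot and the levels below have seen a high price. The total weight therefore shrinks by a factor of order $r$ in every phase. This forces many useful events at *every* level, whatever the buyers do. The prices need not converge, and the argument is unaffected by interactions between types.

## 5. APPLICATIONS

Theorems 1 and 2 place the gap between $\Gamma/4$ and $204\Gamma$. Table 1 evaluates it in the main regimes.

| Supply and bookings | Gap |
|---|---|
| $B=S=1$ | $\Theta(\log H/\log\log H)$ |
| $B\le S$, both constant | $\Theta\big((\log H/\log\log H)^{1/S}\big)$ |
| $S\ge\log\log H$ | $\Theta\big(1+(\log\log H)/B\big)$ |
| $S=B=\Omega(\log\log H)$ | $\Theta(1)$ |

*Table 1: The gap of waterfalls under arbitrary correlation.*

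For constant $B$ and $S$ we have $\binom{Bg}{\le S}=\Theta(g^S)$, which gives the first two rows. For the third, $\binom N{\le S}\ge2^{\min\{N,S\}}$ gives $\Gamma\le\max\{2,\lceil(\log\log H)/B\rceil\}$. In the other direction, $2^{B\Gamma}\ge\log_\Gamma H\ge2^{-\Gamma}\log H$ gives $(B+1)\Gamma\ge\log\log H$ for every $S$. The last row follows from $\binom{Bg}{B}\ge g^B$.

The welfare guarantee in Theorem 2 holds profile by profile. It therefore applies to a single auction in which buyers simply pay the effective prices. A standard sampling step [10] removes the dependence on $H$. Recall that a randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins.

**Theorem 3 (Combinatorial Auctions).** *Consider $m\ge4$ items with $B$ copies each, and bidders with arbitrary XOS valuations who want at most one copy of each item. There is a universally truthful mechanism whose expected welfare is an $O(1+(\log\log m)/B)$-approximation to the optimum. It runs in time polynomial in $n$, $m$ and $B$, and asks each bidder at most one value or demand query.*

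The ladder also handles restrictions on which advertisers may appear together. A downward-closed family of feasible sets is a *$k$-system* if, within any set of buyers, the sizes of the maximal feasible subsets differ by a factor of at most $k$. Intersections of $k$ matroids are examples.

**Theorem 4 (Exclusion Constraints).** *Suppose each buyer has a single value in $\{0\}\cup[1,H]$ for being served, and the feasible sets form a $k$-system. With at most one offer per buyer and unlimited free cancellations, the seller can obtain expected welfare $\Omega(\mathrm{OPT}/(k\log\log H))$ on every profile.*

Both proofs are in Appendix C.

## 6. CONCLUSION

Under arbitrary correlation, the worst-case performance of deals is governed by the number of answer sequences that the seller can afford to observe. The same formula holds for a single type of slot and for pages with XOS buyers. Supply and overbooking both increase this number, provided that offers respond to earlier bookings.

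Our bounds concern orders of growth. We have not optimized the constants or evaluated the algorithm on bid data. It would be interesting to charge for cancellations, as in [5, 6], and to determine the gap for subadditive valuations. Theorem 1 applies to one posted offer per buyer, so it does not rule out truthful auctions that improve on Theorem 3.

## APPENDIX

## A. PROOF OF THEOREM 1

The claim is trivial for $\Gamma\le4$. Otherwise let $g=\Gamma-1$ and $L=\binom{Bg}{\le S}$. By the minimality of $\Gamma$, we have $L<\log_gH$. We may therefore use the distribution of Proposition 1 with these values of $g$ and $L$.

Fix the seller's coins. The waterfall becomes a binary decision tree whose internal nodes are offers. Every path has at most $Bg$ offers and at most $S$ acceptances. Padding each root-to-leaf path with rejections maps the leaves injectively to binary strings of length $Bg$ with at most $S$ ones. The tree thus has at most $L$ leaves and fewer than $L$ internal nodes.

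Let $d(x)$ be the number of nodes that are informative at $x$. Each node is counted at most once, so $\sum_xd(x)\le L$. The derivation of (3) did not use that deals are static. Hence

$$\frac{\mathrm E[\text{welfare}]}{\mathrm E[\mathrm{OPT}]}\le\frac2g+\frac1{Bg}\le\frac3{\Gamma-1}\le\frac4\Gamma .$$

Averaging over the coins completes the proof. $\square$

## B. PROOF OF THEOREM 2

Since $B\le s\le N$, the parameters satisfy

$$50N\le T\le51N,\qquad r\le51\Gamma. \tag{4}$$

By (1) and the standard bound $\binom N{\le s}\le(eN/s)^s$,

$$K\le2\log_\Gamma H+1\le3\binom N{\le s}\le3\,(eN/s)^s. \tag{5}$$

The first two lemmas concern one ladder. They hold for every pattern of closings.

**Lemma 1.** *Each phase multiplies the total weight by at most $3/r$.*

*Proof.* Normalize the weights at the start of the phase to a probability distribution $\pi$. For $u\in(0,1]$, let $\ell(u)$ be the largest $\ell$ with $\sum_{h\ge\ell}\pi_h\ge u$. This function is nonincreasing, and $\ell(t/r)=\ell_t$. If $u$ is uniform, then $\ell(u)$ has distribution $\pi$. The total weight is therefore multiplied by the average over $u$ of the factor applied to level $\ell(u)$.

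Let $\tau$ be the round in which the ladder closes, with $\tau=r+1$ if it stays open. Consider $u\in((t-1)/r,\,t/r]$.

- If $t<\tau$, then $\ell(u)\ge\ell_t\ge\dots\ge\ell_{\tau-1}$, so the factor is at most $2^{-(\tau-t)}$.
- If $t=\tau$, the factor is at most $1$.
- If $t>\tau$, then $\ell(u)\le\ell_\tau$, so the factor is at most $1/r$.

Each of the three cases contributes at most $1/r$ in total to the average. $\square$

Let $R$ be the sum, over all phases, of the prices at which the ladder closes. Let $U(q)$ be the sum of $(q-p)^+$ over all rounds that end with the ladder open, where $p$ is the price quoted in that round.

**Lemma 2.** *For every $q\in[1,H]$,*

$$U(q)+\frac TB\,R\ \ge\ \frac{sq}2 .$$

*Proof.* Let $\ell=\lfloor\log_\beta q\rfloor$, so that $q/(2\beta)<P_\ell\le q/2$. Let $a$ count the rounds that end with the ladder open at a price at most $P_\ell$. Let $b$ count the closings at a price at least $P_\ell$. The final weight of level $\ell$ is $2^{-a}r^{-b}$. By Lemma 1, (5) and $r\ge50N/s$,

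$$2^{-a}r^{-b}\le K\Big(\frac3r\Big)^s\le3\Big(\frac{3e}{50}\Big)^s\le\Big(\frac{9e}{50}\Big)^s\le2^{-s}.$$

Thus $a+b\log r\ge s$.

Each of the $a$ rounds contributes at least $q/2$ to $U(q)$. By (4) and $\beta\le2\sqrt\Gamma$, each of the $b$ closings contributes to $(T/B)R$ at least

$$\frac{50\Gamma}{\beta}\cdot\frac q2\ \ge\ 25\sqrt\Gamma\cdot\frac q2\ \ge\ \log(51\Gamma)\cdot\frac q2\ \ge\ (\log r)\,\frac q2 .$$

Adding the contributions proves the lemma. $\square$

The next lemma makes no assumption on the range of the valuations.

**Lemma 3.** *Fix XOS valuations and a feasible allocation $(O_1,\dots,O_n)$ with supporting values $q_{ij}$. Let $Q$ be the sum of those $q_{ij}$, $j\in O_i$, that lie in $[1,H]$. The expected welfare of Weighted Ladder is at least $Q/(204\Gamma)$.*

*Proof.* Let $W$ be the total value of all bookings, confirmed or not. Let $u_i\ge0$ be the value of buyer $i$'s booking minus its effective price. Write $R_j$ and $U_j$ for the quantities above on the ladder of type $j$. Then

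$$W=\sum_iu_i+\sum_jR_j .$$

A superscript $-i$ refers to the execution in which $i$ is idle and all other buyers keep their assignments. This execution is independent of the assignment of $i$.

*Utility.* Buyer $i$ is assigned to any given round with probability $1/(2T)$. In that case the actual execution agrees with execution $-i$ until his turn. He is therefore offered every type that is open at the end of this round in execution $-i$, at the same price. He could book those among them that belong to $O_i$ and cost less than $q_{ij}$. By (2), summing over the rounds gives

$$\mathrm E[u_i]\ge\frac1{2T}\sum_{j\in O_i}\mathrm E\big[U_j^{-i}(q_{ij})\big]. \tag{6}$$

*Prices.* Buyer $i$ is idle with probability $1/2$, and then the two executions coincide. Hence $\mathrm E[R_j]\ge\frac12\mathrm E[R_j^{-i}]$ for every $i$. At most $B$ of the sets $O_i$ contain $j$, so

$$\mathrm E[R_j]\ge\frac1{2B}\sum_{i:\,j\in O_i}\mathrm E\big[R_j^{-i}\big]. \tag{7}$$

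Add (6) over the buyers and (7) over the types, and apply Lemma 2 to ladder $j$ in execution $-i$:

$$\mathrm E[W]\ \ge\ \frac1{2T}\sum_i\sum_{j\in O_i}\mathrm E\Big[U_j^{-i}(q_{ij})+\frac TBR_j^{-i}\Big]\ \ge\ \frac{sQ}{4T}.$$

Each phase is confirmed with probability $B/s$, independently of the bookings. The expected confirmed welfare is thus at least $BQ/(4T)$, which is at least $Q/(204\Gamma)$ by (4). $\square$

Under the hypothesis of Theorem 2, an optimal allocation has $Q=\mathrm{OPT}$. This proves the welfare bound, and the revenue bound follows from Section 2.1. $\square$

## C. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* With probability $1/2$, sell one copy of the bundle $[m]$ by a second-price auction. Otherwise, sample each bidder independently with probability $1/2$. Sampled bidders report $v_i([m])$, and they receive and pay nothing. Let $V$ be the largest report, and stop if there is no positive report. Run Weighted Ladder on the other bidders with $H=mB$ and $S=\infty$, measuring money in units of $V/(mB)$. Confirmed bookings are charged their effective prices.

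Fix the coins. Each bidder either takes part in a second-price auction, or gets nothing whatever he says, or chooses his bundle from an offer that he cannot influence. The mechanism is therefore universally truthful. The bounds on time and queries are immediate from Figure 1.

Let bidder 1 have the largest value $V^*$ for $[m]$; we may assume $V^*>0$. Fix an optimal allocation. It has at most $mB$ supporting values, each at most $V^*$. Those below $V^*/(mB)$ sum to at most $V^*$, and so do those of bidder 1. The remaining ones sum to at least $\mathrm{OPT}-2V^*$.

With probability $1/4$, the second branch is run and bidder 1 is sampled. Then $V=V^*$, and every other bidder enters Weighted Ladder with probability $1/2$. By Lemma 3, the expected welfare is at least

$$\frac{V^*}2+\frac{\mathrm{OPT}-2V^*}{8\cdot204\,\Gamma}\ \ge\ \frac{\mathrm{OPT}}{1632\,\Gamma}.$$

By Table 1, $\Gamma=O(1+(\log\log(mB))/B)=O(1+(\log\log m)/B)$. $\square$

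*Proof of Theorem 4.* Use the parameters for $B=1$ and $S=\infty$, so that $s=\Gamma=O(\log\log H)$ and $T=50\Gamma$. Give each *buyer* a ladder, and assign buyers to rounds as in Figure 1.

Every round starts with no bookings. Approach its buyers whose ladders are open in decreasing order of their own prices, with ties broken by index. Skip anyone whose addition would make the round's bookings infeasible. Let $A_\theta$ be the set of buyers who book in the round at a price at least $\theta$. At the end of the round, close the ladder of every buyer $i$, idle or not, that is open at a price $p$ for which $A_p\cup\{i\}$ is infeasible. Confirm one round, chosen uniformly in advance.

Let $O$ be an optimal set, and write $R_i$ and $U_i$ for the quantities of Lemma 2 on the ladder of buyer $i$. Suppose that this ladder is open at the end of a round in execution $-i$. Had $i$ been assigned to that round, he would have received an offer at the quoted price. As in (6), this gives $\mathrm E[u_i]\ge\mathrm E[U_i^{-i}(v_i)]/(2T)$.

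Now fix a round and $\theta>0$. Let $C_\theta$ consist of the members of $O$ whose ladders close in this round at a price at least $\theta$. Then $A_\theta$ is a maximal feasible subset of $A_\theta\cup C_\theta$, and $C_\theta$ is feasible. Hence $|C_\theta|\le k|A_\theta|$. Integrating over $\theta$ and summing over rounds shows that the total booked price is at least $\frac1k\sum_{i\in O}R_i$.

As before, $\mathrm E[R_i]\ge\frac12\mathrm E[R_i^{-i}]$. Lemma 2 now bounds the total value $W$ of all bookings:

$$\mathrm E[W]\ \ge\ \frac1{2kT}\sum_{i\in O}\mathrm E\big[U_i^{-i}(v_i)+TR_i^{-i}\big]\ \ge\ \frac{s\,\mathrm{OPT}}{4kT}.$$

The confirmed round has expected welfare $\mathrm E[W]/T\ge\mathrm{OPT}/(10^4k\Gamma)$. $\square$

## D. REFERENCES

[1] S. Assadi, T. Kesselheim, and S. Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. In *SODA*, 2021.

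[2] S. Assadi and S. Singla. Improved truthful mechanisms for combinatorial auctions with submodular bidders. In *FOCS*, 2019.

[3] M. Babaioff, L. Blumrosen, S. Dughmi, and Y. Singer. Posting prices with unknown distributions. *ACM Transactions on Economics and Computation*, 5(2), 2017.

[4] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins. Dynamic pricing with limited supply. *ACM Transactions on Economics and Computation*, 3(1), 2015.

[5] M. Babaioff, J. D. Hartline, and R. D. Kleinberg. Selling ad campaigns: Online algorithms with cancellations. In *EC*, 2009.

[6] F. Constantin, J. Feldman, S. Muthukrishnan, and M. Pál. An online mechanism for ad slot reservations with cancellations. In *SODA*, 2009.

[7] J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior, and V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.

[8] Y. Deng, S. Lahaie, and V. Mirrokni. Preferred deals in general environments. In *IJCAI*, 2019.

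[9] S. Dobzinski. Breaking the logarithmic barrier for truthful combinatorial auctions with submodular bidders. In *STOC*, 2016.

[10] S. Dobzinski, N. Nisan, and M. Schapira. Truthful randomized mechanisms for combinatorial auctions. In *STOC*, 2006.

[11] M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. In *SODA*, 2015.

[12] M. Hoefer and K. Schewior. Threshold testing and semi-online prophet inequalities. In *ESA*, 2023.

[13] N. Immorlica, S. Singla, and B. Waggoner. Prophet inequalities with linear correlations and augmentations. In *EC*, 2020.

[14] R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *SODA*, 2007.

[15] P. Krysta and B. Vöcking. Online mechanism design (randomized rounding on the fly). In *ICALP*, 2012.

[16] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

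[17] V. Mirrokni and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. In *WWW*, 2017.

[18] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20(3), 1980.
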